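# A gain–loss inequality and attainable laws for markets with frictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which probability laws can be obtained, up to free disposal and a reduction of the stakes, by trading over a fixed horizon under superlinear price impact. We give a necessary and sufficient condition for Itô prices whose volatility and liquidity are bounded and nondegenerate and whose market price of risk is bounded and adapted to the driving Brownian motion. Besides a budget constraint and a bound on gains, it contains an inequality by which the tail of the gains forces a tail of losses. In the Black–Scholes model with a nonnegative risk premium and costs proportional to the price, no such inequality restricts laws that are unbounded below. At fixed stakes, in the driftless Bachelier model with quadratic costs, we find prospect theory investors all of whose optimal strategies are randomized.

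**Keywords:** Illiquidity, attainable laws, tail inequalities, cumulative prospect theory, randomized strategies.

## 1 Introduction

Expected utility and cumulative prospect theory (CPT, see [16]) judge an investment by the law of its outcome. In a complete frictionless market, the laws on offer are described by a single budget constraint, due to Dybvig [8]. This description underlies the quantile approach to behavioural portfolio choice [12].

In the illiquid market of Guasoni and Rásonyi [10], trading at speed $v$ costs a multiple of $|v|^\alpha$, where $\alpha>1$. Chau and Rásonyi [6] studied CPT investors in this market by optimizing over laws. They control the outcomes through the *market bound*, a random variable that dominates all of them, but they do not identify the laws over which they optimize.

Our aim is to identify these laws. We allow money to be thrown away and stakes to be scaled down, so the question concerns the shape of a lottery rather than its size. One might expect the budget constraint and the market bound to be the only obstructions. For prices with bounded coefficients (Assumption 2.1) there is exactly one more, and it links the two tails of the law. Theorem 4.1 gives the resulting characterization for every $\alpha>1$, with no regularity assumption on the law.

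As an illustration, let costs be quadratic and consider a law that satisfies the budget constraint. Suppose that the logarithms of its gain and loss tails are of order $-x^s$ and $-x^t$. The law is then attainable if and only if
$$s\ge1\qquad\text{and}\qquad t\le\min(2s-1,\,3).$$
In particular, an exponential tail of gains forces at least an exponential tail of losses, whatever stop-loss rule is used.

Two further results show how far this picture extends. In the Black–Scholes model, under Assumption 5.1 and for laws unbounded below, the third obstruction disappears. Next, the strategies of Theorem 4.1 need no external randomization, but this changes when the stakes are fixed. The remarks closing Section 4 of [6] ask when randomization can be dropped, and when the price filtration is rich enough to produce every attainable law. We show that both fail in the driftless Bachelier model with quadratic costs and zero benchmark.

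The closest earlier result is the superhedging theorem [10, Theorem 3.7]. It characterizes the dominated *random variables* by a family of dual inequalities, and gives no criterion in terms of their laws. Dybvig's theory was extended to frictions with finitely many states in [13]. Prescribing a law within a fixed time also recalls the bounded-time Skorohod embedding problem, for which [2] gives separate necessary conditions and sufficient conditions. The usefulness of randomization for CPT investors was found in discrete time in [4].

Our construction borrows three ideas: approximation by smooth strategies [3, 5], liquidation at a price-dependent speed [15], and bold play [7].

Section 2 describes the model and Section 3 proves the gain–loss inequality. Section 4 contains the main theorem. Section 5 treats the Black–Scholes model and Section 6 treats fixed stakes. The lemmas used along the way are proved in Section 7.

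## 2 A market with diffusive prices

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,1]},P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial. Let $Y$ be an $(\mathcal F_t)$-Brownian motion, with augmented natural filtration $(\mathcal F^Y_t)$. As in [6], let $U$ be uniform on $[0,1]$ and independent of $\mathcal F_1$, and put $\mathcal G_t:=\mathcal F_t\vee\sigma(U)$. This filtration also satisfies the usual conditions.

A *round trip* is a $(\mathcal G_t)$-progressive process $\phi$ with $\int_0^1|\phi_t|dt<\infty$ whose position $\varphi_t:=\int_0^t\phi_u\,du$ satisfies $\varphi_1=0$. It is *non-randomized* if it is $(\mathcal F_t)$-progressive. Fix $\alpha>1$ and write
$$p:=\alpha/(\alpha-1).$$
Given a price $S$, a positive process $H$ and $\lambda>0$, the outcome of $\phi$ is
$$X^\lambda(\phi):=-\int_0^1\phi_tS_t\,dt-\lambda\int_0^1H_t|\phi_t|^\alpha dt .$$
We also write
$$I_t:=\int_0^t\varphi_u\,dS_u,\qquad \Gamma_t:=\lambda\int_0^tH_u|\phi_u|^\alpha du,\qquad Z_t:=I_t-\Gamma_t$$
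for the gains, the costs and the book value. Integration by parts gives $X^\lambda(\phi)=Z_1$.

**Assumption 2.1.** We have $dS_t=\sigma_t(\kappa_t\,dt+dY_t)$ and, for some constant $K\ge1$:

- $\sigma$ and $H$ are $(\mathcal F_t)$-progressive with values in $[1/K,K]$;
- $\kappa$ is $(\mathcal F^Y_t)$-progressive with $|\kappa|\le K$.

This covers the Bachelier model with drift, which is the setting of [1]. It also covers incomplete markets in which volatility and liquidity are driven by other sources of noise.

Put $\rho:=\exp(-\int_0^1\kappa\,dY-\frac12\int_0^1\kappa^2dt)$ and $dQ:=\rho\,dP$. Then $\rho$ has all moments and $S$ is a $Q$-martingale.

Let $\mu$ be a law on $\mathbb R$, with distribution function $F$ and left-continuous quantile function $q$. We measure its tails by
$$h(x):=-\ln\mu((x,\infty)),\qquad g(y):=-\ln F(-y),\qquad x,y\ge0 .$$
If $\int(x^+)^2\mu(dx)<\infty$, *Dybvig's price* of $\mu$ is
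$$D(\mu):=\int_0^1q(s)\,q_\rho(1-s)\,ds\in[-\infty,\infty),$$
where $q_\rho$ is the quantile function of $\rho$. When $\kappa=0$, this is the mean of $\mu$.

We use two facts from [9, Appendix A.3]. First, $E_QX\ge D(\mathrm{Law}(X))$, by the Hardy–Littlewood inequality. Second, since $\mathcal F^Y_1$ is atomless, there is an $\mathcal F^Y_1$-measurable uniform variable $\zeta$ with $\rho=q_\rho(1-\zeta)$.

**Definition 2.2.** The law $\mu$ is *attainable* if there are $\lambda>0$ and a round trip $\phi$ such that $P(X^\lambda(\phi)\le z)\le F(z)$ for all $z\in\mathbb R$.

**Remark 2.3.** If $\lambda=\varepsilon^{\alpha-1}$ then $X^1(\varepsilon\phi)=\varepsilon X^\lambda(\phi)$. Hence $\mu$ is attainable exactly when, in the fixed market with $\lambda=1$, some outcome stochastically dominates $\mu$ scaled by some $\varepsilon>0$. Laws carried by $(-\infty,0]$ are attained by not trading, and we leave them aside.

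## 3 A gain–loss inequality

**Theorem 3.1.** *Let Assumption 2.1 hold and fix $\lambda>0$. There are $c,C>0$, depending only on $\alpha,K,\lambda$, with the following property. Let $X=X^\lambda(\phi)$ for any round trip $\phi$, and put $\bar h(x):=1-\ln P(X>x)$. Then $\bar h(x)\ge cx^{2/p}$ for all $x>0$, and*
$$P(X\le-y)\ \ge\ \exp\left(-C\,y^{p+1}\Big(\frac{\bar h(x)}{x^2}\Big)^{(p+2)/2}\right)\qquad\text{for }x>0,\ y\ge x\vee1. \tag{3.1}$$

*Proof.* The idea is that a given chance of winning $x$ requires a certain position, and that this position cannot be unwound before a sufficiently fast crash. Constants may change from line to line.

Let $R:=\sup_t|S_t-S_0|$. Since $\int_0^1\phi\,dt=0$, Young's inequality gives
$$X\le CR^p-\Gamma_1/2. \tag{3.2}$$
By Lemma 7.1(a), $R$ has a Gaussian tail. Together with $\bar h\ge1$, this proves the first claim.

Fix $x$ with $\bar h:=\bar h(x)<\infty$. For a constant $\varepsilon>0$, put
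$$a:=\varepsilon x/\sqrt{\bar h},\qquad \tau:=\inf\{t:|\varphi_t|=a\}\wedge1 .$$
If $\varepsilon$ is small enough, Lemma 7.1(a) gives
$$P\Big(\sup_{t\le\tau}I_t\ge x\Big)\le C_0e^{-c_0\bar h/\varepsilon^2}\le e^{-\bar h}\le\tfrac12P(X>x).$$
As $X\le I_1$, the event $\{\tau<1,\ \sup_{t\le\tau}I_t<x\}$ has probability at least $e^{-\bar h}$. On it we have $Z_\tau<x$ and $\varphi_\tau=\pm a$.

So for one of the two signs, say $+$, there is $A\in\mathcal G_\tau$ with $P(A)\ge e^{-\bar h}/2$ on which $Z_\tau<x$ and $\varphi_\tau=a$. For the other sign, replace the fall in price below by a rise.

On $A$ we have $\int_\tau^1\phi\,dt=-a$. Therefore, for every $r>0$,
$$Z_1-Z_\tau=-ar-\int_\tau^1\big[\phi_t(S_t-S_\tau+r)+\lambda H_t|\phi_t|^\alpha\big]dt\le-ar+C\int_\tau^1|S_t-S_\tau+r|^pdt .$$
For $s>0$, let $f(t):=-r\min(t/s,1)$. Let $A'$ be the event that $|S_t-S_\tau-f(t-\tau)|\le2K$ for all $t\in[\tau,1]$. On $A\cap A'$,
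$$Z_1-Z_\tau\le-ar+C_*(r^ps+1)$$
for a constant $C_*$. Choose
$$r:=(4+2C_*)y/a,\qquad s:=ar^{1-p}/(2C_*).$$
Since $y\ge1$, we obtain $Z_1-Z_\tau\le-2y$. Hence $X\le x-2y\le-y$ on $A\cap A'$.

By Lemma 7.1(b), $P(A'\mid\mathcal G_\tau)\ge c_0\exp(-2K^2r^2/s)$, and $r^2/s=Cy^{p+1}a^{-p-2}$. Thus
$$-\ln P(X\le-y)\le C+\bar h+C\,y^{p+1}(\bar h/x^2)^{(p+2)/2}.$$
The last term absorbs the other two. Indeed, $y\ge x$ and the first claim give
$$y^{p+1}(\bar h/x^2)^{(p+2)/2}\ge\bar h\cdot\bar h^{p/2}/x\ge c\bar h\ge c.\qquad\square$$

## 4 Attainable laws

The following is our main result. In (C), values of $x$ with $h(x)=\infty$ impose no restriction.

**Theorem 4.1.** *Let Assumption 2.1 hold and let $\mu((0,\infty))>0$. Then $\mu$ is attainable if and only if the following three conditions hold.*

*(A)* $\ \liminf_{x\to\infty}x^{-2/p}h(x)>0$.

*(B)* $\ D(\mu)<0$.

*(C) There is a constant $C$ such that*
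$$\frac{g(y)}{y^{p+1}}\le C\Big(\frac{h(x)}{x^2}\Big)^{(p+2)/2}\qquad\text{whenever }0<x\le y .$$

*In that case $\mu$ is attained by a non-randomized round trip.*

*Proof.* We first describe the plan. Necessity follows from Section 3. For sufficiency, one strategy approximately replicates a bounded claim and takes care of the law below a high level $M$. Each dyadic range above $M$ is served by its own strategy, which we call a *ticket* and play with a very small probability. Condition (C) is what keeps the losses of the tickets within the allowed tail.

**Necessity.** Let $X=X^\lambda(\phi)$ dominate $\mu$. Then $\bar h\le1+h$, so Theorem 3.1 gives (A).

If $E_Q\Gamma_1=\infty$, then $E_QX=-\infty$ by (3.2). Otherwise Hölder's inequality justifies Fubini's theorem in
$$E_Q\int_0^1\phi_tS_t\,dt=E_Q[S_1\varphi_1]=0 .$$
In this case $E_QX=-E_Q\Gamma_1$, which is negative because $P(X>0)>0$. In both cases $D(\mu)\le E_QX<0$, which is (B).

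In particular $h\ge h(0)>0$, so $\bar h\le(1+1/h(0))h$. Now (3.1) gives (C) for $y\ge1$, and it also gives $g(1)<\infty$. For $x\le y\le1$ we have $g(y)\le g(1)$ and $y^{p+1}(h(x)/x^2)^{(p+2)/2}\ge h(0)^{(p+2)/2}$. So (C) holds there too.

**Sufficiency.** Choose $x\le1$ with $h(x)<\infty$. Then (C) gives a constant $C'$ such that
$$F(-y)\ge\exp(-C'y^{p+1}),\qquad y\ge1. \tag{4.1}$$

*Step 1: the level $M$.* For an integer $m\ge1$, put
$$M:=2^m,\qquad\eta:=M^{-4},\qquad\xi_M:=\min\{q(\zeta+\eta),M\},$$
where $q:=\infty$ on $[1,\infty)$. The variable $\xi_M$ is bounded, and
$$P(\xi_M\le z)=(F(z)-\eta)^+,\qquad z<M. \tag{4.2}$$
As $m\to\infty$, $\xi_M\to q(\zeta)$ almost surely. Moreover $E(\xi_M^+)^4\le1+\int(x^+)^4\mu(dx)$, which is finite by (A). Hence the variables $\rho\xi_M^+$ are uniformly integrable, and Fatou's lemma gives $\limsup_mE_Q\xi_M\le D(\mu)<0$.

Put $\ell_k:=h(2^{k-1})/2$. By (A), $\ell_k\ge c\,2^{2k/p}$ for large $k$. Let $C_0,C_2$ be the constants of Section 7. We fix $m$ so large that this bound holds for $k>m$, and
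$$E_Q\xi_M<0,\qquad\eta\le F(-1),\qquad\ell_k\ge C_2k\ \ (k>m),\qquad\sum_{k>m}C_0(k+1)e^{-\ell_k}\le\eta/2 .$$

*Step 2: the law below $M$.* Put $\delta:=-E_Q\xi_M/2$ and $N_t:=E_Q[\xi_M\mid\mathcal F^Y_t]+2\delta$. Choose $y_0\ge1$ such that $N-2\delta\ge-y_0/2$, and let
$$\eta':=\tfrac12\min\{\eta,F(-y_0)\}.$$
Lemma 7.5 provides $T\in(0,1/4)$ and a bounded non-randomized round trip $\psi$, supported in $[T,1-T]$, whose gains satisfy
$$P\big(\sup_t|I_t-N_t|\ge\delta\big)\le\eta' .$$
Let the constant $a_0>0$ bound its position.

Follow $\psi$ until $\tau:=\inf\{t:|I_t-N_t|\ge\delta\}\wedge(1-T)$, and then close the position by Lemma 7.2. Call the outcome $X^0$.

For small $\lambda$, the total cost of $\psi$ is at most $\delta$. Then $X^0\ge N_1-2\delta=\xi_M$ outside an event of probability at most $\eta'$. Also, $Z_\tau\ge-y_0/2$ always. So Lemma 7.2 and (4.1) give, for small $\lambda$,
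$$P(X^0<-y)\le\Psi(y,a_0)\le F(-y)/2\qquad\text{for all }y\ge y_0. \tag{4.3}$$
Using (4.2) for $z\ge-y_0$ and (4.3) for $z<-y_0$, we get
$$P(X^0<z)\le(F(z)-\eta)^++\tfrac12\min\{\eta,F(z)\},\qquad z<M. \tag{4.4}$$

*Step 3: the tickets.* For each $k>m$ with $\ell_k<\infty$, apply Lemma 7.4 with $x=2^k$ and $\ell=\ell_k$. Call the outcome $X^k$. Since $\ell_k^{\alpha/2}\ge c^{\alpha/2}x^{\alpha-1}$, the lemma applies to all these $k$ at once if $\lambda$ is small.

Condition (C), applied to the pair $(x/2,\ x\vee y)$, gives
$$g(y)\le g(x\vee y)\le C(x\vee y)^{p+1}(8\ell_k/x^2)^{(p+2)/2}.$$
So for small $\lambda$, uniformly in $k$ and $y\ge1$,
$$P(X^k<-y\mid\mathcal G_{1/2})\le C_0(k+1)F(-y).$$
Choose disjoint events $A_k\in\sigma(Y_T)$ with $P(A_k)=e^{-\ell_k}$. Then
$$P(A_k,\ X^k\ge2^k)\ge e^{-h(2^{k-1})},\qquad\sum_kP(A_k,\ X^k<z)\le\tfrac12\min\{\eta,F(z)\}\quad(z\in\mathbb R). \tag{4.5}$$
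For $z\le-1$, the sum is at most $\eta F(z)/2$. For $z>-1$, it is at most $\eta/2$, and $\eta\le F(z)$. This proves the second inequality.

*Step 4: pasting.* Play ticket $k$ on $A_k$, and play the strategy of Step 2 outside $\bigcup_kA_k$. None of these strategies trades before time $T$, so this defines a non-randomized round trip. Let $X$ be its outcome.

For $z<M$, adding (4.4) and (4.5) gives $P(X<z)\le F(z)$. For $2^{k-1}\le z<2^k$ with $k>m$, we have
$$P(X\ge z)\ge e^{-h(2^{k-1})}\ge1-F(z),$$
which is trivially true if $\ell_k=\infty$. Thus $P(X<z)\le F(z)$ for all $z$. The right-continuity of $F$ completes the proof. $\square$

**Example 4.2.** Suppose that $D(\mu)<0$ and that $h(x)\asymp x^s$ and $g(y)\asymp y^t$ at infinity, with $s,t>0$. Then $\inf_{x\le y}h(x)/x^2\asymp y^{\min(s-2,0)}$. So $\mu$ is attainable if and only if
$$s\ge2/p\qquad\text{and}\qquad t\le\min\{(p+2)s/2-1,\ p+1\}.$$
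For $\alpha=2$ this is the statement of the Introduction. For square-root impact, $\alpha=3/2$, it reads $s\ge2/3$ and $t\le\min(5s/2-1,\,4)$.

**Remark 4.3.** Consider any criterion that depends only on the law and respects stochastic dominance, such as CPT with zero benchmark and increasing distortions. As $\lambda\downarrow0$, its optimal value over real-valued outcomes increases to its supremum over $\delta_0$ and the laws described by Theorem 4.1. The friction remains visible in this limit, through the exponent $p$ in (A) and (C).

## 5 A market with limited liability

The crash in Section 3 may push the price arbitrarily far down. We now show that condition (C) disappears in a model where a long position has a bounded downside.

**Assumption 5.1.** We have $S_t=\exp(\sigma Y_t+(\sigma\kappa-\sigma^2/2)t)$ with constants $\sigma>0$ and $\kappa\ge0$, and $H=S$.

The definitions of $\rho$, $Q$ and $D$ are unchanged. Maximizing the integrand of $X^\lambda(\phi)$ pointwise gives the market bound of [10]:
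$$X^\lambda(\phi)\le B^\lambda:=c_\alpha\lambda^{1-p}\int_0^1S_t\,dt,$$
where $c_\alpha$ depends only on $\alpha$.

**Theorem 5.2.** *Let Assumption 5.1 hold. Suppose that $\mu((0,\infty))>0$ and that $F(z)>0$ for all $z$. Then $\mu$ is attainable if and only if it is stochastically dominated by $B^\lambda$ for some $\lambda>0$ and $D(\mu)<0$.*

*Proof.* Domination by $B^\lambda$ is clearly necessary. The necessity of $D(\mu)<0$ follows as in Theorem 4.1. We replace (3.2) by $X\le B^{\lambda/2}-\Gamma_1/2$, and justify Fubini's theorem by $|\phi|S\le S+S|\phi|^\alpha$.

For sufficiency we construct strategies that satisfy (4.4) and (4.5). Step 4 then applies, with the events $A_k$ taken in $\sigma(U)$.

*The tail of $\mu$.* We use the classical moment formula for exponential functionals, see [18]. With $t_0=0$ and $t_{n+1}=1$,
$$E\Big(\int_0^1e^{\sigma Y_t}dt\Big)^n=n!\int_{t_1<\dots<t_n}\exp\Big(\frac{\sigma^2}2\sum_{j=0}^n(n-j)^2(t_{j+1}-t_j)\Big)dt\le e^{\sigma^2n^2/2}\Big(\frac2{\sigma^2n}\Big)^n .$$
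The inequality follows from $n^2-(n-j)^2\ge nj$, by integrating each gap $t_{j+1}-t_j$, $j\ge1$, over $(0,\infty)$.

In particular the positive part of $\mu$ has all moments. Put $L_k:=\ln(k2^k)$. Markov's inequality with $n=\lceil L_k/\sigma^2\rceil$ gives
$$h(2^{k-1})\ge L_k^2/(2\sigma^2)-Ck. \tag{5.1}$$

*The tickets.* Fix $v\ge1$, and let $\lambda v^{\alpha-1}\le1/2$ and $k\ge3v$. Ticket $k$ buys at speed $v$ until time $1/k$, or until $S$ reaches $2$ if that happens earlier. From time $1-1/k$ it sells at speed $v$ until the position is closed.

The purchase costs at most $3v/k\le1$, and each share sold at time $t$ yields at least $S_t/2$. Hence $X^k\ge-1$. Moreover, $X^k\ge2^k$ if the following three independent events occur:

- $1/2<S<2$ on $[0,1/k]$;
- $S_{1-1/k}/S_{1/k}\ge16k2^k/v$;
- $S\ge S_{1-1/k}/2$ on $[1-1/k,1]$.

The first and third have probabilities tending to $1$. The Gaussian tail estimate for the second gives, for all $k$ beyond a threshold depending on $v$,
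$$-\ln P(X^k\ge2^k)\le\frac{(L_k-\ln v+C)^2}{2\sigma^2(1-2/k)}+\ln(Ck)\le\frac{L_k^2}{2\sigma^2}-ck\ln v+C'k,$$
where $c,C,C'>0$ do not depend on $v$. By (5.1) we can fix $v$ so that $P(X^k\ge2^k)\ge e^{5k-h(2^{k-1})}$ for all large $k$.

Take $\zeta:=\Phi(Y_1)$, where $\Phi$ is the standard normal distribution function. This choice is allowed because $\kappa\ge0$. Define $\xi_M$ and $\eta$ as in Step 1. Fix $m$ so large that $E_Q\xi_M<0$, that $\eta\le F(-1)$, and that the last estimate holds for $k>m$. Disjoint events $A_k\in\sigma(U)$, $k>m$, of probabilities $e^{-5k}$ then satisfy (4.5).

*The law below $M$.* The claim $\xi_M$ is a nondecreasing function of $Y_1$, so its frictionless hedge is nonnegative. By Lemma 7.5, the strategy $\psi$ of Step 2 may be chosen with position in $[0,a_0]$ and with error probability at most $\eta'/2$.

Choose $\bar S>1$ with $P(\sup_tS_t\ge\bar S)\le\eta'/2$. Modify $\tau$ so that we also stop when $S$ reaches $\bar S$. After $\tau$, sell at the constant speed $\lambda^{-(p-1)/2}$, at which a share yields $(1-\sqrt\lambda)S_t$.

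For small $\lambda$, the sale ends before time $1$ and its proceeds are nonnegative. As before, $Z_\tau\ge-y_0/2$, and $X^0\ge\xi_M$ outside an event of probability at most $\eta'$.

The loss $Z_\tau-Z_1$ is at most $a_0\bar S$. It tends to $0$ almost surely as $\lambda\to0$, since $S$ is continuous and $\tau$ does not depend on $\lambda$. Put $y_1:=y_0+a_0\bar S$. For small $\lambda$ we then have $X^0\ge-y_1$ and $P(X^0<-y_0)\le F(-y_1)/2$. Thus $P(X^0<-y)\le F(-y)/2$ for all $y\ge y_0$, and (4.4) follows. $\square$

## 6 A formulation with fixed liquidity

The theorems above do not determine the largest $\lambda$ at which a given law can be attained. In the simplest model we can exhibit laws on the boundary of the attainable set, and these turn out to require $U$.

Throughout this section, $S=S_0+Y$, $\mathcal F_t=\mathcal F_t^Y$, $H=1$ and $\alpha=2$. We fix $\lambda>0$ and put $\gamma:=2\pi^2\lambda$. Gaussian bounds for deterministic round trips in this model appear in [11].

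**Theorem 6.1.** *Every round trip satisfies $Ee^{\gamma X^\lambda(\phi)}\le1$. Equality holds if and only if $\varphi_t=A\sin\pi t$ for a $\mathcal G_0$-measurable $A$. In that case the law of $X^\lambda(\phi)$ determines the law of $|A|$.*

*Proof.* Wirtinger's inequality states that $\int_0^1\phi^2dt\ge\pi^2\int_0^1\varphi^2dt$, with equality only for multiples of $\sin\pi t$. Therefore
$$e^{\gamma X^\lambda(\phi)}\le\exp\Big(\gamma\int_0^1\varphi\,dY-\frac{\gamma^2}2\int_0^1\varphi^2dt\Big),$$
and the right-hand side has expectation at most $1$. Equality forces $\varphi_t=A\sin\pi t$ almost surely. Then $A=\lim_{t\downarrow0}\varphi_t/(\pi t)$ is $\mathcal G_0$-measurable.

Conversely, given such an $A$, the outcome is conditionally Gaussian with mean $-\gamma A^2/4$ and variance $A^2/2$. Hence
$$Ee^{sX^\lambda(\phi)}=Ee^{-s(\gamma-s)A^2/4},\qquad0\le s\le\gamma .$$
This gives equality at $s=\gamma$. It also gives the Laplace transform of $A^2$ on an interval. $\square$

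Recall the CPT functional of [6], with zero benchmark:
$$V(X):=V_+(X^+)-V_-(X^-),\qquad V_\pm(\xi):=\int_0^\infty w_\pm\big(P(u_\pm(\xi)\ge y)\big)dy .$$
It is maximized over round trips with $V_-(X^-)<\infty$. The hypotheses on preferences in [6] are that $V_+(B)<\infty$ for the market bound $B=\int_0^1S_t^2dt/(4\lambda)$, and that
$$u_-(x)\ge c_1x^{\delta_1}-c_2,\qquad w_-(s)\ge c_3s^{\delta_2},\qquad\text{with }0<\delta_2<\delta_1 .$$

**Corollary 6.2.** *Let $\nu$ be any law on $[1,2]$, and let $u_+(x)=x$ and $u_-(x)=x+x^2$. There are continuous, strictly increasing distortions $w_\pm$ that satisfy these hypotheses and have the following property. The optimal round trips are exactly those with $\varphi_t=A\sin\pi t$, where $A$ is $\mathcal G_0$-measurable and $|A|$ has law $\nu$.*

*Proof.* We reverse the quantile method of [12, 17]. Let $X^*$ be the outcome of such a strategy and let $q$ be its quantile function. Put $u(x):=x-(x^-)^2$ and
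$$b(s):=c\,\frac{e^{\gamma q(s)}}{u'(q(s))},\qquad w_-(s):=\int_0^sb,\qquad w_+(s):=\int_{1-s}^1b,$$
where $c$ is chosen so that $\int_0^1b=1$.

Since $X^*$ has Gaussian tails, $V(X^*)$ is finite, $b\in L^2$, and $b(s)\ge c'\sqrt s$ for some $c'>0$. As $B\in L^2$, the hypotheses hold with $\delta_1=2$ and $\delta_2=3/2$.

Let $X$ be an outcome with $V_-(X^-)<\infty$ and quantile function $q_X$. By Fubini's theorem, $V(X)=\int_0^1u(q_X)\,b\,ds$. The concavity of $u$ and the convexity of the exponential give
$$\big(u(q_X)-u(q)\big)b\le ce^{\gamma q}(q_X-q)\le\frac c\gamma\big(e^{\gamma q_X}-e^{\gamma q}\big).$$
The second inequality is strict wherever $q_X\ne q$. Integrating and using Theorem 6.1, we get $V(X)\le V(X^*)$, with equality only if $X$ has the law of $X^*$. The equality case of Theorem 6.1 finishes the proof. $\square$

**Remark 6.3.** Suppose that $\nu$ is not a point mass. Since $\mathcal F_0$ is trivial, no optimal strategy is then adapted to the price filtration, and no strategy adapted to it reproduces or even dominates the law of $X^*$ at this $\lambda$. If $\nu$ is atomless, an initial lottery with countably many outcomes does not suffice either.

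## 7 Auxiliary results

In Lemmas 7.1–7.4, Assumption 2.1 is in force and all constants depend only on $\alpha$ and $K$.

**Lemma 7.1.** *There are $c_0>0$ and $C_0\ge1$ with the following properties. Let $\tau\le1$ be a stopping time and $0<T\le1$. Suprema are over $0\le t\le T\wedge(1-\tau)$.*

*(a) For progressive $\theta$ with $|\theta|\le1$, and $r>0$,*
$$P\Big(\sup_t\Big|\int_\tau^{\tau+t}\theta\,dS\Big|\ge r\,\Big|\,\mathcal G_\tau\Big)\le C_0e^{-c_0r^2/T}.$$

*(b) For deterministic Lipschitz $f$ with $f(0)=0$,*
$$P\Big(\sup_t|S_{\tau+t}-S_\tau-f(t)|\le2K\sqrt T\,\Big|\,\mathcal G_\tau\Big)\ge c_0\exp\Big(-2K^2\int_0^T\dot f^2dt\Big).$$

*Proof.* (a) The drift contributes at most $K^2T$. If $r\ge2K^2T$, the exponential martingale inequality gives the bound $2e^{-r^2/(8K^2T)}$. Otherwise $r^2/T\le4K^4$, and it is enough to take $C_0$ large.

(b) Put $\beta_t:=(\dot f(t-\tau)/\sigma_t-\kappa_t)1_{\{\tau<t\le\tau+T\}}$, and change measure by the stochastic exponential $L$ of $\int\beta\,dY$. Under the new measure, $S_{\tau+t}-S_\tau-f(t)$ is a martingale with bracket at most $K^2T$. By Doob's inequality, the event has conditional probability at least $3/4$ under this measure. Also,
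$$E[L_1^2\mid\mathcal G_\tau]\le\exp\Big(2K^2+2K^2\int_0^T\dot f^2dt\Big).$$
The Cauchy–Schwarz inequality gives the claim. $\square$

Put $c_1:=c_08^{-p-1}K^{1-p}$ and
$$\Psi(y,a):=C_0\exp\big(-c_1\lambda^{1-p}y^{p+1}a^{-p-2}\big).$$

**Lemma 7.2.** *Let $a,T>0$, and let $\tau\le1-T$ be a stopping time with $|\varphi_\tau|\le a$. The position can be closed by time $\tau+T$, using only $\varphi_\tau$ and the observed prices, so that the loss $\Lambda:=Z_\tau-Z_{\tau+T}$ satisfies*
$$P(\Lambda>y/2\mid\mathcal G_\tau)\le\Psi(y,a)\qquad\text{for all }y\ge8K\lambda a^\alpha T^{1-\alpha}.$$

*Proof.* Let $r:=K\lambda(a/T)^{\alpha-1}$ and $R_t:=\sup_{\tau\le u\le t}|S_u-S_\tau|$. Trade towards zero at speed
$$\big((r\vee R_t)/(K\lambda)\big)^{p-1}\ge a/T .$$
The position is closed at some time $\tau_*\le\tau+T$. A share traded at time $t$ incurs a cost of at most $r\vee R_t$, and its price differs from $S_\tau$ by at most $R_t$. Thus $\Lambda\le2a(r\vee R_{\tau_*})$.

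Put $z:=y/(8a)$, so that $z\ge r$. Then $\Lambda>y/2$ forces $R_{\tau_*}>2z$. Once $R$ has reached $z$, the remaining trading takes at most
$$s:=a(K\lambda/z)^{p-1}\le T .$$
The price must therefore move by a further $z$ within time $s$. By Lemma 7.1(a), this has conditional probability at most $C_0e^{-c_0z^2/s}=\Psi(y,a)$. $\square$

**Lemma 7.3.** *There are $n_0,C_1\ge1$ with the following property. Let $[t_0,t_0+3T]\subset[0,1]$ with $T>0$, and let $w>0$, $n\ge n_0$ and $a:=w/\sqrt{nT}$. Assume that*
$$8K\lambda a^\alpha T^{1-\alpha}\le w. \tag{7.1}$$
*Then there is a non-randomized round trip supported in this interval whose outcome $\Delta$ satisfies*
$$P(\Delta\ge w\mid\mathcal G_{t_0})\ge e^{-C_1n},\qquad P(\Delta<-y\mid\mathcal G_{t_0})\le\Psi(y,a)\quad(y\ge w).$$

*Proof.* Buy at speed $a/T$ during $[t_0,t_0+T]$ and then hold. Let $\tau$ be the first time that $I=-w/4$, or $t_0+2T$ if that comes earlier. At $\tau$, close the position by Lemma 7.2. By (7.1), the costs up to $\tau$ are at most $w/8$. So $Z_\tau\ge-w/2$, and the second bound follows.

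For the first bound, let $b:=2w/(aT)$ and $d:=2K\sqrt{2T}$. Consider the event that $|S_{t_0+t}-S_{t_0}-bt|\le d$ for all $t\le2T$. Since $b^2T=4n$, Lemma 7.1(b) shows that its conditional probability is at least $c_0e^{-16K^2n}$.

On this event, $I_t=\int_{t_0}^t\phi_u(S_t-S_u)du\ge-2ad$ up to time $\tau$. Moreover, $2ad=4\sqrt2Kw/\sqrt n<w/4$ if $n_0>512K^2$. Hence $\tau=t_0+2T$, and
$$Z_\tau\ge abT-w/4-w/8\ge3w/2 .$$
Finally, (7.1) implies $\lambda^{1-p}w^{p+1}a^{-p-2}\ge w^2/(a^2T)=n$. So $\Psi(w,a)\le1/2$ if $n_0$ is large. Given $\mathcal G_\tau$, closing the position then loses at most $w/2$ with probability at least $1/2$. $\square$

**Lemma 7.4.** *There are $c_2,C_2>0$ with the following property. Let $k\ge1$ be an integer and $x=2^k$. Suppose that $\ell\ge C_2k$ and $\lambda x^{\alpha-1}\le c_2\ell^{\alpha/2}$. Then there is a non-randomized round trip supported in $[1/2,1]$ whose outcome $X$ satisfies $P(X\ge x\mid\mathcal G_{1/2})\ge e^{-\ell}$ and*
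$$P(X<-y\mid\mathcal G_{1/2})\le C_0(k+1)\exp\Big(-c_2\lambda^{1-p}(x\vee y)^{p+1}(\ell/x^2)^{(p+2)/2}\Big),\qquad y\ge1 .$$

*Proof.* We play bets of doubling size, so that each large position is backed by earlier winnings.

Let $\varepsilon:=1/(p+2)$. For $j=0,\dots,k$, put $\vartheta_j:=2^{j-k}$ and $e_j:=(1-2^{-\varepsilon})\vartheta_j^\varepsilon$, so that $\sum_je_j\le1$. Bet $j$ is the round trip of Lemma 7.3 with
$$w=2^j,\qquad T=T_j:=e_j/6,\qquad n=n_j:=n_0+\ell e_j/(2C_1).$$
The bets occupy consecutive subintervals of $[1/2,1]$. We stop after the first bet whose outcome $\Delta_j$ is less than $2^j$.

The position size of bet $j$ satisfies $a_j\le C\vartheta_j^{1-\varepsilon}x/\sqrt\ell$. Hence
$$\lambda a_j^\alpha T_j^{1-\alpha}2^{-j}\le C\lambda x^{\alpha-1}\ell^{-\alpha/2}\,\vartheta_j^{\alpha-1-\varepsilon(2\alpha-1)} .$$
The last exponent is positive, because $\varepsilon<1/(p+1)=(\alpha-1)/(2\alpha-1)$. So (7.1) holds if $c_2$ is small.

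With $C_2:=4C_1n_0$, we have $C_1\sum_jn_j\le\ell$. All the bets therefore succeed with conditional probability at least $e^{-\ell}$, and then $X\ge2^{k+1}-1\ge x$.

If $X<-y$ and $j$ is the last bet played, then $\Delta_j<-y-(2^j-1)\le-(y\vee2^j)$. Consequently
$$P(X<-y\mid\mathcal G_{1/2})\le\sum_{j=0}^k\Psi(y\vee2^j,a_j).$$
Now $y\vee2^j\ge\vartheta_j(x\vee y)$ and $(1-\varepsilon)(p+2)=p+1$. So the powers of $\vartheta_j$ cancel, and
$$(y\vee2^j)^{p+1}a_j^{-p-2}\ge c\,(x\vee y)^{p+1}(\ell/x^2)^{(p+2)/2}.$$
Decreasing $c_2$ if necessary, we obtain the claim. $\square$

The last lemma is a version of the approximation results of [3, 5].

**Lemma 7.5.** *Let Assumption 2.1 or 5.1 hold. Let $\xi$ be bounded and $\mathcal F^Y_1$-measurable, and put $N_t:=E_Q[\xi\mid\mathcal F^Y_t]-E_Q\xi$. Then $N=\int\theta\,dS$ for some $(\mathcal F_t)$-progressive $\theta$.*

*For any $\delta,\eta'>0$, there are $T\in(0,1/4)$ and a bounded non-randomized round trip, supported in $[T,1-T]$, such that $P(\sup_t|I_t-N_t|\ge\delta)\le\eta'$. If $\theta\ge0$, its position may be chosen nonnegative.*

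*Proof.* Under $Q$, every $(\mathcal F^Y_t)$-martingale is a stochastic integral with respect to $Y+\int\kappa\,dt$, see [14, Lemma 1.6.7]. Dividing the integrand by the diffusion coefficient of $S$ gives $\theta$, and $E_Q\int_0^1\theta^2d\langle S\rangle<\infty$.

In this norm, $\theta$ is approximated by its truncations $\bar\theta$, set equal to zero outside $[T,1-2T]$. By dominated convergence, each $\bar\theta$ is in turn approximated by
$$\varphi_t:=\frac1{T'}\int_{t-T'}^t\bar\theta_u\,du,\qquad T\ge T'\downarrow0 .$$
These positions have bounded progressive derivatives and vanish outside $[T,1-T]$. They are nonnegative if $\theta$ is. Doob's inequality and the equivalence of $P$ and $Q$ conclude the proof. $\square$
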